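\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\def\R{\mathbb R}
\def\C{\mathbb C}
\def\T{\mathbb T}
\def\calL{\mathcal L}
\def\la{\lambda}
\def\eps{\varepsilon}
\def\1{\mathbf 1}
\DeclareMathOperator{\diag}{diag}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\title[Exact controllability by positive control operators]{Exact controllability by positive admissible control operators: analyticity and a resolvent condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{93B05, 93C28, 93C25, 47D06, 47B65}
\keywords{Positive systems, admissible control operator, exact controllability, analytic semigroup, resolvent condition, monotone schemes}

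\begin{document}

\begin{abstract}
We study the positive semigroups on $L^q$, $1<q<\infty$, that can be exactly controlled through a positive $L^p$-admissible control operator, $1<p\le\infty$. The inputs have arbitrary sign and take values in an arbitrary Banach lattice. We prove that such a semigroup is analytic if and only if it is of jump type, that is, its diagonal part tends to the identity at time zero. In that case its generator is bounded unless $p=q$. On $\ell^q$ all positive semigroups are of jump type, so exact controllability by a positive operator forces analyticity. For quasi-contractive positive semigroups that are analytic or of jump type, we characterize the existence of such a control operator by a resolvent condition on the real axis, and we construct one explicitly. The analyticity estimate is independent of the dimension. As a consequence, no stable, convergent, positivity preserving semidiscretization of the transport equation is uniformly exactly controllable through uniformly admissible positive control operators.
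\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

This paper is concerned with what an admissible control operator can achieve when it is required to be positive. We work with the system
\begin{align*}
\dot z(t)=Az(t)+Bu(t),\quad t>0,\qquad z(0)=0.
\end{align*}
Here $A$ is the generator of a C$_0$-semigroup $\T=(T(t))_{t\ge0}$ on a Banach space $X$, with resolvent $R(\la,A)$ and extrapolation space $X_{-1}$, and $B\in\calL(U,X_{-1})$ for a Banach space $U$. The state at time $\tau$ is
\begin{align*}
\Phi_\tau u:=\int_0^\tau T_{-1}(\tau-s)Bu(s)\,ds .
\end{align*}
Following \cite{WC}, $B$ is $L^p$-admissible if $\Phi_\tau$ maps $L^p([0,\tau];U)$ into $X$. We are interested in the case where this inclusion is an equality.

\begin{definition}\label{D:exact}
Let $\tau>0$. The pair $(A,B)$ is exactly $L^p$-controllable (in time $\tau$) if $\Phi_\tau L^p([0,\tau];U)=X$. For $C\in\calL(D(A),Y)$, the pair $(C,A)$ is exactly $L^p$-observable (in time $\tau$) if there are $c_1,c_2>0$ with
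\begin{align}\label{obs}
c_1\|x\|\le\|CT(\cdot)x\|_{L^p([0,\tau];Y)}\le c_2\|x\|,\qquad x\in D(A).
\end{align}
\end{definition}

Thus admissibility is part of both notions. For Hilbert spaces and $p=2$, the following facts are classical.
\begin{itemize}
\item If $B$ is bounded, exact controllability makes $\T$ right-invertible \cite{LW}. In infinite dimensions it rules out compact semigroups \cite{Tr}.
\item If $B$ may be unbounded, these obstructions disappear. An exponentially stable semigroup is exactly controllable through some $B$ if and only if it is similar to a contraction semigroup \cite{GC}.
\item The resolvent test of \cite{RW} is necessary for exact controllability, but it is not sufficient, even for analytic semigroups \cite{JZ}. Square function estimates give another approach \cite{HO}.
\end{itemize}
We refer to \cite{TW} for the general theory.

In population models, compartmental systems and Markov processes, both $\T$ and $B$ are positive. El Gantouh, Liu, Lu and Cao \cite{ELLC} showed that a lower bound for the resolvent on the positive cone makes every positive $B$ admissible. They applied this to left-invertible semigroups on $AL$-spaces \cite[Cor.~2.2]{ELLC} and to a transport equation controlled at the inflow boundary. Both situations are related to Definition~\ref{D:exact}. Left-invertibility is exact observability through the positive operator $C=I$, and transport on a bounded interval is exactly controllable through a positive $B$. This suggests the question that we address: \emph{which positive semigroups are exactly controllable, or exactly observable, through some positive operator?}

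Let $X=L^q$, $1<q<\infty$, and $1<p\le\infty$. We say that $\T$ is of jump type if the largest multiplication operator below $T(t)$ tends strongly to $I$ as $t\to0$. This holds for all positive semigroups on $\ell^q$ and for the usual gain--loss equations. Our first result (Theorem~\ref{T:main}) says that an exactly $L^p$-controllable positive system is analytic if and only if it is of jump type, and that $A$ is then bounded unless $p=q$. No contractivity is assumed, and $U$ is any Banach lattice. Exact controllability is usually associated with hyperbolic dynamics, but for positive systems on $\ell^q$ it therefore forces the dynamics to be parabolic. Our second result (Theorem~\ref{T:res} and Corollary~\ref{C:class}) answers the question for quasi-contractive positive semigroups that are analytic or of jump type. The answer is a single estimate for the resolvent on the real axis. When it holds, a control operator built from the diagonal of the resolvent gives exact $L^q$-controllability in every time.

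The closest earlier work concerns the case $C=I$. Kendall's Markov group conjecture \cite{Ke} asserts that an invertible Markov semigroup on $\ell^1$ has a bounded generator. Its decoupled version is due to Gl\"uck \cite{Gl}. The conjecture was recently proved in \cite{MG1,MG2}, where a lower bound is shown to suffice. The observation half of Theorem~\ref{T:main} includes $q=1$ and gives this statement back (Corollary~\ref{C:left}); we claim no novelty for it. Our concern is with unbounded $B$ and $C$, for which $\T$ need not have a one-sided inverse and $A$ need not be bounded. For admissibility of positive operators see also \cite{AGPS}, and for reachability in positive boundary control systems see \cite{EK}.

Outline of the paper: Section~\ref{Sec:2} relates exact controllability to analyticity. Section~\ref{Sec:3} contains the resolvent condition. In Section~\ref{Sec:4} both results are applied to discretizations of the transport equation.

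\medskip
{\bf Notation and terminology:} Banach lattices are complex, so a positive operator $S$ satisfies $|Sx|\le S|x|$. From now on $X=L^q(\Omega)$ for a $\sigma$-finite measure space and $1\le q<\infty$, and $q'$ is the conjugate exponent. We write $\ell^q$ when $\Omega$ is countable, with arbitrary weights. Bounded functions, in particular indicators $\1_G$, are identified with multiplication operators. The spaces $U$ and $Y$ are Banach lattices. As in \cite{AGPS,ELLC}, $B$ is positive if it maps $U_+$ into the closure of $X_+$ in $X_{-1}$, and $C$ is positive if it maps $D(A)\cap X_+$ into $Y_+$. No sign condition is imposed on the input $u$.

\section{Exact controllability and analyticity}\label{Sec:2}

We first recall the diagonal of an operator (cf.\ \cite{Vo}). Let $S\in\calL(X)$ be positive. For a finite measurable partition $\pi$ of $\Omega$ put $S_\pi:=\sum_{G\in\pi}\1_GS\1_G$. This net decreases under refinement, so it converges strongly. The limit $\diag S$ commutes with all indicators and is therefore a multiplication operator. It is the largest real multiplication operator below $S$, because $m\le S$ implies $m=m_\pi\le S_\pi$. Consequently
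\begin{align*}
(\diag S)^2\le\diag(S^2),\qquad 0\le\diag S\le r(S),\qquad \diag S^*=\diag S\quad(q>1),
\end{align*}
where $r(S)$ is the spectral radius. We extend $\diag$ linearly to differences of positive operators. The operator $S_\pi$ is the average of $\chi S\chi$ over all $\chi:\Omega\to\{-1,1\}$ that are constant on the sets of $\pi$. Hence
\begin{align}\label{signs}
\|(\diag S)x\|\le\sup\{\|Sv\|:\ |v|=|x|\},\qquad x\in X.
\end{align}

\begin{definition}
Let $\T$ be a positive C$_0$-semigroup on $X$ and $d(t):=\diag T(t)$. We say that $\T$ is of jump type if $d(t)x\to x$ as $t\to0$ for every $x\in X$.
\end{definition}

Equivalently, $d(t)\to1$ in measure on sets of finite measure. The property is unchanged if $T(t)$ is replaced by $e^{-\omega t}T(t)$ or, for $q>1$, by $T(t)^*$.

\begin{example}\label{E:jump}
On $\ell^q$, $d(t)$ is the diagonal of the matrix $T(t)$, so every positive C$_0$-semigroup is of jump type. On general spaces it suffices that $T(t)\ge e^{-ta}$ for a measurable $a:\Omega\to[0,\infty)$. This covers the semigroups obtained by adding a positive gain term to a loss term $-a$, as in fragmentation equations and Kolmogorov equations of jump processes. On the other hand, $d(t)=0$ for $t>0$ for translations and for semigroups of integral operators on open subsets of $\R^n$.
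\end{example}

It is convenient to argue with outputs on the whole half-line.

\begin{definition}
Let $\T$ be positive and exponentially stable, $1\le p<\infty$ and $\kappa\ge1$. An exact $L^p$-output map for $\T$ with constant $\kappa$ is a positive operator $\Psi:X\to L^p(\R_+;Y)$ such that
\begin{align*}
\Psi T(t)x=(\Psi x)(t+\cdot),\qquad \|x\|\le\|\Psi x\|\le\kappa\|x\|,\qquad x\in X,\ t\ge0 .
\end{align*}
\end{definition}

Write $\Psi_t:=\1_{[0,t]}\Psi$. The definition gives $\|T(t)\|\le\kappa$, hence $0\le d(t)\le1$, and
\begin{align}\label{split}
\|x\|\le\|\Psi_tx\|+\kappa\|T(t)x\|,\qquad x\in X,\ t\ge0.
\end{align}
Moreover, by positivity,
\begin{align}\label{diff}
\|\Psi_t(I-T(h))v\|\le2\|\Psi_{t+h}|v|\|,\qquad v\in X,\ t,h\ge0.
\end{align}

\begin{lemma}\label{L:red}
Let $\T$ be a positive C$_0$-semigroup on $X$.
\begin{itemize}
\item[(i)] Let $C$ be positive and satisfy \eqref{obs} with $1\le p<\infty$. Let $\omega\ge0$ and $M\ge1$ be such that $\|e^{-\omega t}T(t)\|\le Me^{-t}$. Then $(e^{-\omega t}T(t))_{t\ge0}$ has an exact $L^p$-output map whose constant depends only on $c_1,c_2,\tau,\omega,M$.
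\item[(ii)] Let $1<q<\infty$ and $1<p\le\infty$. Then $(A,B)$ is exactly $L^p$-controllable in time $\tau$ if and only if $(B^*,A^*)$ is exactly $L^{p'}$-observable in time $\tau$. In this case
\begin{align}\label{dual}
\|\Phi_\tau^*\phi\|=\|B^*T(\cdot)^*\phi\|_{L^{p'}([0,\tau];U^*)},\qquad\phi\in D(A^*).
\end{align}
If $B$ is positive, so is $B^*$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) For $x\in D(A)$ put $(\Psi x)(t):=c_1^{-1}e^{\omega(\tau-t)}CT(t)x$. Then $\|\Psi x\|\ge\|x\|$. Summing over the intervals $[n\tau,(n+1)\tau]$ gives the upper bound with $\kappa=c_1^{-1}c_2e^{\omega\tau}M(1-e^{-\tau})^{-1}$. The extension to $X$ is positive because $D(A)\cap X_+$ is dense in $X_+$.

(ii) Since $X$ is reflexive, $(X_{-1})^*=D(A^*)$. A positive $\phi\in D(A^*)$ is nonnegative on the closure of $X_+$ in $X_{-1}$, which gives the last assertion. For $\phi\in D(A^*)$ we have
\[
\langle\Phi_\tau u,\phi\rangle=\int_0^\tau\langle u(s),B^*T(\tau-s)^*\phi\rangle\,ds ,
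\]
and the norm of this functional of $u$ is the right-hand side of \eqref{dual}. By reflexivity and the closed graph theorem, the upper estimate in \eqref{obs} for $(B^*,A^*)$ is therefore equivalent to the admissibility of $B$. The lower estimate then says that $\Phi_\tau^*$ is bounded below, that is, that $\Phi_\tau$ is onto.
\end{proof}

Recall that a C$_0$-semigroup is analytic if and only if $R(is,A)$ exists and is $O(1/|s|)$ for large real $|s|$; see \cite[Cor.~3.7.18]{ABHN}. We use the following variant of Kato's criterion \cite{Ka}.

\begin{lemma}\label{L:kato}
Let $\T$ be an exponentially stable C$_0$-semigroup on a Banach space, with $\|T(t)\|\le M$. If $\sup_{h>0}\|T(nh)-T((n+1)h)\|\le1$ for some integer $n\ge1$, then $\|R(is,A)\|\le(2n+1)\pi M/|s|$ for real $s\ne0$. In particular, $\T$ is analytic.
\end{lemma}

\begin{proof}
Let $x=R(is,A)y$. Then $\|T(t)x-e^{ist}x\|\le Mt\|y\|$. Taking $h=\pi/|s|$ and $t=nh,(n+1)h$ yields $2\|x\|\le\|x\|+M(2n+1)h\|y\|$.
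\end{proof}

A Markov chain that often has the opportunity to stand still cannot distinguish time $n$ from time $n+1$. This is the idea behind the zero-two law \cite{OS,FW}. The next lemma is a version for positive operators that are only power bounded, and that can stand still only on a part of $\Omega$.

\begin{lemma}\label{L:smooth}
For $M\ge1$ and $\eps>0$ there is $K=K(M,\eps)$ with the following property. Let $P\in\calL(X)$ be positive with $\sup_n\|P^n\|\le M$, let $D$ be an indicator with $\frac12D\le P$, and put $Q:=P(I-\frac12D)$. Then
\begin{align*}
\|P^n(I-P)x\|\le\eps\|x\|+K\|Q^n|x|\|,\qquad x\in X,\ n\ge0.
\end{align*}
\end{lemma}

\begin{proof}
Put $N:=P-\frac12D\ge0$ and $G_\zeta:=I-D+\zeta D$. Let $\Gamma_{l,r}\ge0$ be the coefficient of $\zeta^r$ in the polynomial $G_\zeta(NG_\zeta)^l$. Let $g_r(m)$ be the coefficient of $z^m$ in $(1-z/2)^{-r}$, with $g_r(m)=0$ for $m<0$. Since $P=\frac12D+N$ and $Q=\frac14D+N(I-\frac12D)$, we have the identities of formal power series
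\begin{align*}
(I-zP)^{-1}&=\sum_{l\ge0}z^lG_\zeta(NG_\zeta)^l&&\text{with }\zeta=(1-z/2)^{-1},\\
(I-\tfrac12D)(I-zQ)^{-1}&=\sum_{l\ge0}z^lG_\zeta(NG_\zeta)^l&&\text{with }\zeta=\tfrac12(1-z/4)^{-1}.
\end{align*}
Comparing coefficients gives, with finite sums,
\begin{align}\label{paths}
P^n=\sum_{l,r}g_r(n-l)\Gamma_{l,r},\qquad Q^n\ge\sum_{l,r}2^{-(r+n-l)}g_r(n-l)\Gamma_{l,r}.
\end{align}

Let $0<\eta<\frac12$. Choose integers $L\ge1$ with $(1+\eta/2)^{-L}\le\eta$ and $k\ge8L/\eta$. We claim that
\begin{align}\label{scalar}
|g_r(m+1)-g_r(m)|\le\eta\big(g_r(m-L)+g_r(m)+g_r(m+1+L)\big)\qquad\text{if }r+m\ge k.
\end{align}
The left-hand side vanishes if $r=0$ or $m\le-2$. Otherwise put $a:=r-1\ge0$ and $b:=m+1\ge0$, so that $a+b\ge k$, and note that
\[
\varrho(j):=\frac{g_r(j+1)}{g_r(j)}=\frac12+\frac{a}{2(j+1)},\qquad j\ge0.
\]
There are three cases.
\begin{itemize}
\item If $|a-b|\le2\eta b$, then $m\ge0$ and $|\varrho(m)-1|\le\eta$, which gives \eqref{scalar}.
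\item If $a>(1+2\eta)b$, then $a\ge k/2$ and $a-(1+\eta)b\ge\eta a/2\ge2L$. So $a\ge(1+\eta)(b+L)$, and $\varrho(j)\ge1+\eta/2$ for $0\le j\le m+L$. Hence $g_r(m)\le g_r(m+1)\le\eta g_r(m+1+L)$.
\item If $a<(1-2\eta)b$, then $\eta b\ge4L$. So $m\ge L$ and $a\le(1-\eta)(b-L)$, and $\varrho(j)\le1-\eta/2$ for $j\ge m-L$. Hence $g_r(m+1)\le g_r(m)\le\eta g_r(m-L)$.
\end{itemize}
This proves \eqref{scalar}. If $r+m<k$, we use instead
\[
|g_r(m+1)-g_r(m)|\le2^k\big(2^{-(r+m)}g_r(m)+2^{-(r+m+1)}g_r(m+1)\big).
\]
Inserting both bounds in \eqref{paths}, and reading negative powers of $P$ as $0$, we find
\[
|P^n(I-P)x|\le\eta(P^{n-L}+P^n+P^{n+1+L})|x|+2^k(I+Q)Q^n|x| .
\]
Since $0\le Q\le P$, it suffices to take $\eta\le\eps/(3M)$ and $K=2^k(1+M)$.
\end{proof}

The following proposition is the main step. The idea is that mass placed on states with holding time about $h$ must, in a fixed proportion, either be observed or cease to visit the states with longer holding times. Each alternative can occur only a limited number of times along one trajectory. So a trajectory spends most of its time in slow states, where Lemma~\ref{L:smooth} applies.

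\begin{proposition}\label{P:jump}
Let $\T$ be of jump type and have an exact $L^p$-output map with constant $\kappa$. For every $\eps>0$ there is an integer $n\ge1$, depending only on $\eps,\kappa,p,q$, such that
\[
\sup_{h>0}\|T(nh)-T((n+1)h)\|\le\eps .
\]
In particular, $\T$ is analytic.
\end{proposition}

\begin{proof}
The constants $K_1,\dots,K_4\ge1$ below depend only on $\kappa,p,q$. For $h>0$ put
\[
E_h:=\{\tfrac12\le d(h)\le\tfrac34\},\qquad F_h:=\{d(h)<\tfrac12\}.
\]
Fix $h$, and let $P:=T(h)$, $D:=I-\1_{F_h}$ and $Q:=P(I-\frac12D)$. Lemma~\ref{L:smooth} applies with $M=\kappa$. Since $P-Q=QD$, telescoping gives
\begin{align}\label{last}
P^n=Q^n+\sum_{m=0}^{n-1}Q^{n-m}DP^m.
\end{align}

\emph{Step 1: a lower estimate on the positive cone.} Let $z\ge0$ be supported in $E_h$. By \eqref{signs} there is $v$ with $|v|=z$ and $\|(I-P)v\|\ge\|z\|/5$. We apply \eqref{split} to $(I-P)v$ with $t=nh$. By \eqref{diff} and Lemma~\ref{L:smooth} with $\eps=1/(10\kappa)$,
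\[
\tfrac15\|z\|\le2\|\Psi_{(n+1)h}z\|+\tfrac1{10}\|z\|+\kappa K\|Q^nz\| .
\]
Thus
\begin{align}\label{cone}
\|z\|\le K_1\big(\|\Psi_{(n+1)h}z\|+\|Q^nz\|\big),\qquad n\ge0.
\end{align}

\emph{Step 2: counting the visits to $E_h$.} Let $x\ge0$ with $\|x\|\le1$, and put $z_m:=\1_{E_h}P^mx$. Fix $\alpha>0$ and let $\mathcal M:=\{m\ge0:\|z_m\|>\alpha\}$. For $m\in\mathcal M$, let $n_m$ be the least $n$ with $\|Q^nz_m\|\le\|z_m\|/(2K_1)$. It is finite because $\T$ is stable, and $n_m\ge1$. From \eqref{cone} and $0\le z_m\le T(mh)x$ we get
\begin{align}\label{seen}
\|\Psi x\|_{L^p(I_m;Y)}\ge\frac{\alpha}{2K_1},\qquad I_m:=[mh,(m+n_m+1)h).
\end{align}
We now bound the overlap of the intervals $I_m$. By \eqref{last}, $\sum_{m=0}^nQ^{n-m}z_m\le2P^nx$. Since $\|\cdot\|^q$ is superadditive on $X_+$,
\[
\sum_{m=0}^n\|Q^{n-m}z_m\|^q\le(2\kappa)^q .
\]
By the minimality of $n_m$, for each $n$ there are at most $N_\alpha:=(4\kappa K_1/\alpha)^q$ indices $m\in\mathcal M$ with $m\le n<m+n_m$. Applying this to $n$ and $n-1$, we see that every $t\in[nh,(n+1)h)$ lies in at most $2N_\alpha$ of the intervals $I_m$. Summing the $p$-th powers in \eqref{seen} gives
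\[
\#\mathcal M\cdot\Big(\frac{\alpha}{2K_1}\Big)^p\le2N_\alpha\kappa^p,\qquad\text{so that}\qquad\#\mathcal M\le K_2\alpha^{-(p+q)} .
\]
Put $\delta:=1/(p+q)\le\frac12$. The $j$-th largest of the numbers $\|z_m\|$ is at most $(K_2/j)^\delta$. Hence
\begin{align}\label{visits}
\sum_{m=0}^{n-1}\|\1_{E_h}T(mh)x\|\le K_3n^{1-\delta}\|x\|,\qquad x\ge0,\ h>0,\ n\ge1.
\end{align}

\emph{Step 3: the time spent in $F_h$.} Apply \eqref{visits} to $T(s)x$ and integrate over $s\in[0,h]$. Replacing $(h,n)$ by $(2^{-k}h,2^kn)$ in the result, we obtain
\[
\int_0^{nh}\|\1_{E_{2^{-k}h}}T(t)x\|\,dt\le\kappa K_3\,2^{-k\delta}hn^{1-\delta}\|x\|,\qquad k\ge0.
\]
As $\T$ is of jump type, at almost every point of $F_h$ there is a least $k\ge0$ with $d(2^{-k-1}h)>\frac34$. At such a point $\frac9{16}<d(2^{-k}h)\le\frac34$, because $d(2t)\ge d(t)^2$. So the sets $E_{2^{-k}h}$ cover $F_h$ up to a null set, and summation over $k$ gives
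\begin{align}\label{occ}
\int_0^{nh}\|\1_{F_h}T(t)x\|\,dt\le K_4hn^{1-\delta}\|x\|,\qquad x\ge0.
\end{align}

\emph{Step 4: conclusion.} By \eqref{last} and $0\le Q\le P$,
\[
nQ^n=\sum_{m=0}^{n-1}Q^{n-m}(D+\1_{F_h})Q^m\le P^n+\sum_{m=0}^{n-1}P^{n-m}\1_{F_h}P^m .
\]
Let $x\in X$ with $\|x\|\le1$. We apply this inequality to $T(s)|x|$ and use \eqref{occ}:
\[
\frac1h\int_0^h\|Q^nT(s)|x|\|\,ds\le\kappa^2n^{-1}+\kappa K_4n^{-\delta}.
\]
For $0\le s\le h$ we have $P^{n+1}(I-P)x=T(h-s)P^n(I-P)T(s)x$. Lemma~\ref{L:smooth} and averaging over $s$ now give, for every $\eta>0$,
\[
\|P^{n+1}(I-P)\|\le\kappa^2\eta+\kappa K(\kappa,\eta)\big(\kappa^2n^{-1}+\kappa K_4n^{-\delta}\big).
\]
The right-hand side does not depend on $h$. We choose first $\eta$ small and then $n$ large. Analyticity follows from Lemma~\ref{L:kato}.
\end{proof}

For the converse we introduce, for a bounded positive semigroup and $\la,\mu>0$,
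\begin{align}\label{sigma}
J_\la:=\la R(\la,A),\qquad\sigma_\mu:=1-\diag J_\mu .
\end{align}
Then $0\le\sigma_\mu\le1$. If $A$ is multiplication by $-a$, then $\sigma_\mu=a/(\mu+a)$. One may therefore think of $\sigma_\mu$ as a smoothed indicator of the states that are left at a rate above $\mu$.

\begin{proposition}\label{P:ana}
Let $\T$ be analytic and have an exact $L^p$-output map. Let $0<\theta\le1/p$ and $\theta<1$. Then there is $K$ such that
\begin{align*}
\|\sigma_\mu J_\la\|\le K(\la/\mu)^\theta,\qquad\la,\mu>0 .
\end{align*}
Moreover, $\T$ is of jump type.
\end{proposition}

\begin{proof}
By Jensen's inequality,
\[
\|\Psi_tJ_\la x\|^p\le\la\int_0^\infty e^{-\la r}\int_r^{r+t}\|(\Psi x)(s)\|^p\,ds\,dr\le\la t\|\Psi x\|^p .
\]
Since also $\|\Psi_tJ_\la\|\le\kappa^2$, we have $\|\Psi_tJ_\la\|\le\kappa^2(\la t)^\theta$.

Fix $\la>0$, $x\ge0$ with $\|x\|\le1$, and $v$ with $|v|\le J_\la x$. Put $w(\mu):=\|(I-J_\mu)v\|$, a bounded function of $\mu>0$. Let $L>1$, $t:=L/\mu$ and $u:=(I-J_\mu)v$. Then
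\[
|u|\le J_\la(I+J_\mu)x,\qquad T(t)u=L^{-1}J_\mu(I-tA)T(t)(I-J_{\mu/L})v .
\]
The operators $(I-tA)T(t)$ are uniformly bounded, since $\T$ is analytic and exponentially stable. So \eqref{split}, applied to $u$, gives
\[
w(\mu)\le K_0(L\la/\mu)^\theta+K_0L^{-1}w(\mu/L),
\]
with $K_0$ independent of $L,\la,\mu,x,v$. We fix $L$ with $K_0L^{\theta-1}\le\frac12$ and iterate. This yields
\begin{align}\label{ideal}
\|(I-J_\mu)v\|\le2K_0(L\la/\mu)^\theta\qquad\text{whenever }|v|\le J_\la x .
\end{align}
The first assertion now follows from \eqref{signs}.

Next, $\|(I-T(h))J_{1/h}v\|\le\kappa h\|AJ_{1/h}v\|=\kappa\|(I-J_{1/h})v\|$. Hence
\[
\|(I-T(h))v\|\le(1+2\kappa)\|(I-J_{1/h})v\| .
\]
By \eqref{ideal} and \eqref{signs}, $\|(1-d(h))J_1\|=O(h^\theta)$. As $J_1$ has dense range, $\T$ is of jump type.
\end{proof}

\begin{proposition}\label{P:exp}
Let $\T$ be of jump type and have an exact $L^p$-output map. If $A$ is unbounded, then $p=q$.
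\end{proposition}

\begin{proof}
If $d(h)\ge1-1/n$ with $n\ge2$, then $N:=T(h)-(1-1/n)I$ is positive and $T(nh)\ge n(1-1/n)^{n-1}N\ge nN/e$. In that case $\|T(h)-I\|\le(e\kappa+1)/n$. Since $A$ is unbounded, it follows that $\|1-d(h)\|_\infty$ does not tend to $0$ as $h\to0$. So there are $\eta>0$ and $1\ge h_k\to0$ such that the sets $G_k:=\{1-d(h_k)\ge2\eta\}$ have positive measure. As $\T$ is of jump type, $\1_{G_k}\to0$ strongly.

Choose $z_k\ge0$ of norm one supported in $G_k$. By \eqref{signs}, applied to $\1_{G_k}(I-T(h_k))$, there is $v_k$ with $|v_k|=z_k$ such that $u_k:=(I-T(h_k))v_k$ satisfies $\|\1_{G_k}u_k\|\ge\eta$. Let $t_k:=h_k^{1/2}$. By Proposition~\ref{P:jump}, $\T$ is analytic, so $\|T(t_k)u_k\|=O(h_k/t_k)\to0$. Together with \eqref{diff}, this gives
\[
\|\Psi u_k-\Psi_{t_k}u_k\|\to0,\qquad\liminf_k\|\Psi_{2t_k}z_k\|\ge\eta/2 .
\]

Fix $f\ge0$. Splitting $\Omega$ along $G_k$, and $\R_+$ at $2t_k$, and using the positivity of $\Psi$, we get
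\[
\lim_k\|f+z_k\|^q=\|f\|^q+1,\qquad\liminf_k\|\Psi(f+z_k)\|^p\ge\|\Psi f\|^p+(\eta/2)^p .
\]
By induction there are $f_n\ge0$ with $\|f_n\|^q\le2n$ and $\|\Psi f_n\|^p\ge n(\eta/3)^p$. Since $\Psi$ is bounded, $p\ge q$.

Now fix $g\in X$. The inequality $\frac12(|a+b|^q+|a-b|^q)\ge\max\{|a|,|b|\}^q$, and splitting $\R_+$ at $t_k$, give
\begin{align*}
\liminf_k\max_\pm\|g\pm u_k\|^q&\ge\|g\|^q+\eta^q,\\
\limsup_k\max_\pm\|\Psi(g\pm u_k)\|^p&\le\|\Psi g\|^p+\kappa^p(1+\kappa)^p .
\end{align*}
By induction there are $g_n$ with $\|g_n\|^q\ge n\eta^q/2$ and $\|\Psi g_n\|^p\le2n\kappa^p(1+\kappa)^p$. Since $\Psi$ is bounded below, $p\le q$.
\end{proof}

The three propositions combine into the first main theorem.

\begin{theorem}\label{T:main}
Let $A$ generate a positive C$_0$-semigroup $\T$ on $X=L^q(\Omega)$. Assume one of the following.
\begin{itemize}
\item[(a)] $1<q<\infty$, $1<p\le\infty$, and $(A,B)$ is exactly $L^p$-controllable for some positive $B\in\calL(U,X_{-1})$.
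\item[(b)] $1\le q<\infty$, $1\le p<\infty$, and $(C,A)$ is exactly $L^p$-observable for some positive $C\in\calL(D(A),Y)$.
\end{itemize}
Then $\T$ is analytic if and only if it is of jump type. If this is the case and $p\ne q$, then $A$ is bounded. In particular, if $X=\ell^q$, then $\T$ is analytic.
\end{theorem}

\begin{proof}
In case (b), Lemma~\ref{L:red}(i) provides an exact output map for a rescaled semigroup, and we apply Propositions~\ref{P:jump}, \ref{P:ana} and \ref{P:exp}. Case (a) reduces to case (b) with the exponents $(p',q')$ by Lemma~\ref{L:red}(ii). Analyticity, jump type and boundedness of the generator are invariant under rescaling and under taking adjoints. The last assertion follows from Example~\ref{E:jump}.
\end{proof}

\begin{remark}
The theorem also covers $B=B_1-B_2$ with $B_1,B_2$ positive and admissible: use the positive operator $(B_1,B_2)$ on $U\times U$. It shows, too, that analytic positive semigroups of integral operators on open subsets of $\R^n$, such as heat semigroups, never satisfy (a) or (b).
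\end{remark}

\begin{remark}\label{R:sharp}
The positivity of $B$ cannot be dropped. Let $\Pi_n$ be the cyclic shift on $\C^n$ and let $A=\bigoplus_n\big(n(\Pi_n-I)-I\big)$ on $\ell^2$. The semigroup is positive and $\|T(t)\|\le e^{-t}$. It is not analytic, because the eigenvalues $k^2(e^{2\pi i/k}-1)-1$ are unbounded and lie in a vertical strip. Yet it is exactly $L^2$-controllable through some $B$, by the result of \cite{GC} recalled in Section~\ref{Sec:1}.

The positivity of $\T$ cannot be dropped either, as $A=\diag(in)$ and $B=I$ show. Finally, $p=1$ has to be excluded in (a). Indeed, $(A,I)$ is always exactly $L^1$-controllable, since $\|\Phi_\tau^*\phi\|\ge\|\phi\|$, as one sees by testing with $u=h^{-1}\1_{[\tau-h,\tau]}x$ and letting $h\to0$.
\end{remark}

\begin{corollary}\label{C:left}
Let $\T$ be a positive semigroup of jump type on $L^q(\Omega)$, $1\le q<\infty$. If $T(\tau)$ is bounded below for some $\tau>0$, then $A$ is bounded.
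\end{corollary}

\begin{proof}
Condition (b) holds with $C=I$ for every $p$. Choose $p\ne q$.
\end{proof}

For Markov semigroups on $\ell^1$ this is the Markov group conjecture, proved in \cite{MG1,MG2}. It shows that \cite[Cor.~2.2]{ELLC} yields unbounded admissible operators only for semigroups that are not of jump type.

\section{A resolvent condition for exact controllability}\label{Sec:3}

We now decide when a positive control operator as in Theorem~\ref{T:main} exists. Throughout this section $1<q<\infty$, and $\T$ is a positive C$_0$-semigroup on $X=L^q(\Omega)$ with
\begin{align}\label{contr}
\|T(t)\|\le e^{-t},\qquad t\ge0 .
\end{align}
This covers all quasi-contractive positive semigroups, since replacing $A$ by $A-\omega$ does not affect exact controllability. We keep the notation \eqref{sigma}. Contractivity enters through the next lemma.

\begin{lemma}\label{L:contr}
Let $\mu>0$, $x\in X$, and let $G\subset\Omega$ be measurable. Then
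\begin{itemize}
\item[(i)] $\|(I-J_\mu)x\|\le3\|\sigma_\mu^{1/q}x\|\le3\|\sigma_\mu x\|^{1/q}\|x\|^{1/q'}$;
\item[(ii)] $\|J_\mu\1_G\|\le\|\1_GJ_\mu\|^{1/q'}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The operator $N:=J_\mu-(1-\sigma_\mu)$ is positive. Therefore
\[
\|N|x|\|^q+\|(1-\sigma_\mu)x\|^q\le\|J_\mu|x|\|^q\le\|x\|^q ,
\]
and so $\|Nx\|^q\le q\int\sigma_\mu|x|^q$. Now use $I-J_\mu=\sigma_\mu-N$, $\sigma_\mu\le\sigma_\mu^{1/q}$ and $q^{1/q}\le2$. The second inequality is H\"older's.

(ii) Let $z\ge0$ be supported in $G$ and put $y:=J_\mu z\ge0$. Then $y-\mu^{-1}Ay=z$, and $\int(Ay)y^{q-1}\le0$ by dissipativity. Hence
\[
\|y\|^q\le\int zy^{q-1}\le\|z\|\|\1_Gy\|^{q-1}\le\|\1_GJ_\mu\|^{q-1}\|z\|^q. \qedhere
\]
\end{proof}

We treat the observation problem first. Its last step is a dyadic decomposition in time, in the spirit of the square function approach to admissibility \cite{LM,HK}. Here the required estimate is not assumed. It is derived from a matching decomposition of $\Omega$.

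\begin{proposition}\label{P:suff}
Assume that, for some $K\ge1$,
\begin{align}\label{O}
\|\sigma_\mu J_\la\|\le K(\la/\mu)^{1/q},\qquad\mu\ge\la\ge1.
\end{align}
Then $\T$ is analytic, $C_0y:=(2^{k/q}\sigma_{2^k}y)_{k\ge0}$ defines a positive operator $C_0\in\calL(D(A),\ell^\infty(X))$, and $(C_0,A)$ is exactly $L^q$-observable in every time $\tau>0$.
\end{proposition}

\begin{proof}
We write $\lesssim$ for inequalities with a constant depending only on $\T$ and $q$. Estimate \eqref{O} is trivially true for $\mu<\la$. Hence
\begin{align}\label{weiss}
\|C_0J_\la\|\le K\la^{1/q},\qquad\la\ge1,
\end{align}
and $C_0$ is well defined. Since $\|J_1\|\le\frac12$, we have $\sigma_1\ge\frac12$ and therefore $\|y\|\le2\|C_0y\|$.

\emph{Step 1: analyticity.} Let $0<\eps<1$, and let $s$ be real with $|s|\ge1/\eps$. Put $\mu:=|s|$ and $\la:=\eps|s|$. For $\|x\|\le1$ let $v:=\la R(\la+is,A)x$. Then $|v|\le J_\la|x|$, so Lemma~\ref{L:contr}(i) and \eqref{O} give $\|(I-J_\mu)v\|\le3K\eps^{1/q^2}$. Applying $R(\mu,A)$ to $(\la+is-A)v=\la x$ yields
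\[
\mu^{-1}(\la+is)J_\mu v+(I-J_\mu)v=\eps J_\mu x .
\]
Thus $\|J_\mu v\|\le\|(I-J_\mu)v\|+\eps$, and $\|v\|\le6K\eps^{1/q^2}+\eps$. Fix $\eps$ so small that this is at most $\frac12$. The Neumann series then gives $\|R(is,A)\|\le1/(\eps|s|)$. So $\T$ is analytic.

\emph{Step 2: sorting the states by their speed.} Let $\gamma:=1/(2q)$ and
\[
\Omega_l:=\{\sigma_{2^k}\le2^{-\gamma(k-l)}\text{ for all }k\ge l\},\qquad l\ge0.
\]
These sets increase with $l$. Put $G_0:=\Omega_0$ and $G_l:=\Omega_l\setminus\Omega_{l-1}$ for $l\ge1$. For $y\in D(A)$,
\[
\|\1_{\Omega\setminus\Omega_l}y\|\le\sum_{k\ge l}2^{\gamma(k-l)}\|\sigma_{2^k}y\|\lesssim2^{-l/q}\|C_0y\| .
\]
Since $D(A)$ is dense, the sets $G_l$ partition $\Omega$ up to a null set. Moreover,
\begin{align}\label{level}
\|\1_{G_l}y\|\lesssim2^{-l/q}\|C_0y\|,\qquad y\in D(A),\ l\ge0.
\end{align}
Put $\Lambda_j:=J_{2^j}(I-J_{2^j})$. We claim that there is $\beta>0$ with
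\begin{align}\label{off}
\|\1_{G_l}\Lambda_j\|+\|\Lambda_j\1_{G_l}\|\lesssim2^{-2\beta|j-l|},\qquad j,l\ge0.
\end{align}
Let $l>j$. Then \eqref{level} and \eqref{weiss} give $\|\1_{G_l}J_{2^j}\|\lesssim2^{-(l-j)/q}$, and Lemma~\ref{L:contr}(ii) gives $\|J_{2^j}\1_{G_l}\|\lesssim2^{-(l-j)/(qq')}$. Let $l\le j$. Then $\sigma_{2^j}\le2^{-\gamma(j-l)}$ on $G_l$. Lemma~\ref{L:contr}(i), for $\T$ and for its adjoint on $L^{q'}$, gives
\[
\|(I-J_{2^j})\1_{G_l}\|\le3\cdot2^{-\gamma(j-l)/q},\qquad\|\1_{G_l}(I-J_{2^j})\|\le3\cdot2^{-\gamma(j-l)/q'} .
\]
The two factors of $\Lambda_j$ commute, so \eqref{off} follows.

\emph{Step 3: the two-sided estimate.} Fix $\vartheta\in[1,2]$ and put $t_j:=\vartheta2^{-j}$. Let $\Delta_0:=T(t_0)$ and $\Delta_j:=T(t_j)-T(t_{j-1})$ for $j\ge1$. Then $\sum_{i\le j}\Delta_i=T(t_j)$, and $\Delta_j=J_{2^j}H_j\Lambda_j$ with
\[
H_0:=(I-A)^3(-A)^{-1}T(t_0),\qquad H_j:=2^j(I-2^{-j}A)^3\int_{t_j}^{2t_j}T(s)\,ds\quad(j\ge1).
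\]
All these factors commute. By analyticity, the $H_j$ are bounded uniformly in $j$ and $\vartheta$. For $x\in X$ put
\[
b_j:=\sum_{m\ge0}2^{-\beta|j-m|}\|\1_{G_m}x\|,\qquad e_j:=2^{-j/q}\|C_0T(t_j)x\|,\qquad e_{-1}:=0.
\]
Young's inequality gives $\|b\|_{\ell^q}\lesssim\|x\|$. By \eqref{weiss} and \eqref{off}, $\|C_0\Delta_ix\|\lesssim2^{i/q}b_i$. Hence $e_j\lesssim\sum_{i\le j}2^{(i-j)/q}b_i$, and so $\|e\|_{\ell^q}\lesssim\|x\|$.

For the reverse inequality, we take the geometric mean of the two bounds in \eqref{off} and get $\|\1_{G_l}\Delta_j\1_{G_m}\|\lesssim2^{-\beta|j-l|-\beta|j-m|}$. This and \eqref{level} give, respectively,
\[
\|\1_{G_l}\Delta_jx\|\lesssim2^{-\beta|j-l|}b_j,\qquad\|\1_{G_l}\Delta_jx\|\lesssim2^{(j-l)/q}(e_j+e_{j-1}).
\]
In the sum $\1_{G_l}x=\sum_j\1_{G_l}\Delta_jx$ we use the first bound when $|j-l|>N$ and the second when $|j-l|\le N$. Taking $\ell^q$-norms in $l$, we find
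\[
\|x\|\lesssim2^{-\beta N}\|x\|+(2N+1)2^{N/q}\|e\|_{\ell^q}.
\]
For $N$ large this gives $\|x\|\lesssim\|e\|_{\ell^q}$. Since
\[
\int_1^2\|e\|_{\ell^q}^q\,d\vartheta=\int_0^2\|C_0T(t)x\|^q\,dt ,
\]
we have proved \eqref{obs} for $\tau=2$, and hence for $\tau\ge2$. For $\tau<2$ it remains to note that
\[
\int_\tau^2\|C_0T(t)x\|^q\,dt\lesssim\|T(\tau)x\|^q\le\frac1\tau\int_0^\tau\|T(t)x\|^q\,dt\le\frac{2^q}\tau\int_0^\tau\|C_0T(t)x\|^q\,dt. \qedhere
\]
\end{proof}

By duality we arrive at the second main theorem.

\begin{theorem}\label{T:res}
Let $1<q<\infty$, and let $\T$ be a positive C$_0$-semigroup on $L^q(\Omega)$ satisfying \eqref{contr}. Assume that $\T$ is analytic or of jump type; the latter is automatic on $\ell^q$. The following are equivalent.
\begin{itemize}
\item[(i)] $(A,B)$ is exactly $L^q$-controllable for some Banach lattice $U$ and some positive $B\in\calL(U,X_{-1})$.
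\item[(ii)] There is $K$ such that
\begin{align}\label{R}
\big\|R(\la,A)\big(I-\mu\diag R(\mu,A)\big)\big\|\le\frac{K}{\la^{1/q}\mu^{1/q'}},\qquad\mu\ge\la\ge1 .
\end{align}
\item[(iii)] The formula $B_0(u_k)_{k\ge0}:=\sum_k2^{k/q'}\sigma_{2^k}u_k$ defines a positive operator $B_0\in\calL(\ell^1(X),X_{-1})$, and $(A,B_0)$ is exactly $L^q$-controllable in every time $\tau>0$.
\end{itemize}
\end{theorem}

\begin{proof}
The adjoint semigroup on $L^{q'}$ satisfies \eqref{contr} and has the same functions $\sigma_\mu$. So \eqref{R} is exactly condition \eqref{O} for the adjoint semigroup, with $q'$ in place of $q$.

(i)$\Rightarrow$(ii). By Theorem~\ref{T:main}, $\T$ is analytic. By Lemma~\ref{L:red} with $\omega=0$, the adjoint semigroup has an exact $L^{q'}$-output map. Apply Proposition~\ref{P:ana} with $\theta=1/q'<1$.

(ii)$\Rightarrow$(iii). By \eqref{R} with $\la=1$, the series converges absolutely in $X_{-1}$ and defines a bounded positive operator. Its adjoint $B_0^*:D(A^*)\to\ell^\infty(X^*)$ is the operator $C_0$ of Proposition~\ref{P:suff} for the adjoint semigroup. That proposition and Lemma~\ref{L:red}(ii) give (iii).

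The implication (iii)$\Rightarrow$(i) is trivial.
\end{proof}

\begin{corollary}\label{C:class}
Let $\T$ be as in Theorem~\ref{T:res} and let $1<p\le\infty$. There is a positive $B$ for which $(A,B)$ is exactly $L^p$-controllable if and only if $A$ is bounded, or $p=q$ and \eqref{R} holds.
\end{corollary}

\begin{proof}
If $A$ is bounded, take $B=I$; the input $u(s)=\tau^{-1}e^{(s-\tau)A}x$ reaches $x$. If $A$ is unbounded, combine Theorems~\ref{T:main} and \ref{T:res}.
\end{proof}

\section{Application}\label{Sec:4}

Let $1<q<\infty$. On $L^q(0,1)$ consider the transport equation
\begin{align}\label{transport}
\begin{cases}
\partial_tz(t,\xi)=-\partial_\xi z(t,\xi)-z(t,\xi),&t>0,\ 0<\xi<1,\\
z(t,0)=u(t),&t>0.
\end{cases}
\end{align}
This is the population model of \cite[Sect.~4]{ELLC} with bounded size, constant mortality and controlled births only. Its input map $(\Phi_1u)(\xi)=e^{-\xi}u(1-\xi)$ is a positive isomorphism, so the system is exactly $L^q$-controllable through a positive operator. Its semigroup is nilpotent, hence not analytic.

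Standard discretizations of hyperbolic equations are known to lose exact controllability as the mesh is refined, and various modified schemes restore it \cite{Zu}. Our next result shows that for \eqref{transport} this cannot be done while keeping the scheme positive, whatever the mesh and however many positive actuators are added. It may be compared with Godunov's order barrier for monotone schemes \cite{Go}. Recall that a real matrix generates a positive semigroup if and only if it is a Metzler matrix, that is, its off-diagonal entries are nonnegative.

\begin{theorem}\label{T:barrier}
Let $1<q<\infty$, $1<p\le\infty$, $\tau>0$ and $M\ge1$. For each $k$, let $X_k$ be $\C^{n_k}$ with a weighted $\ell^q$-norm, let $A_k$ be a Metzler matrix, and let $B_k\in\calL(U_k,X_k)$ be positive, with input map $\Phi^k_\tau$ on $L^p([0,\tau];U_k)$. Assume that
\begin{itemize}
\item[(i)] $\|e^{tA_k}\|\le M$ for $0\le t\le\tau$, and $\|\Phi_\tau^k\|\le M$;
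\item[(ii)] every $x\in X_k$ equals $\Phi_\tau^ku$ for some $u$ with $\|u\|\le M\|x\|$;
\item[(iii)] there are a C$_0$-semigroup $(S(t))_{t\ge0}$ on a Banach space $Z$, and operators $V_k:Z\to X_k$ and $W_k:X_k\to Z$ of norm at most $M$, such that $W_ke^{tA_k}V_kz\to S(t)z$ weakly for all $z\in Z$ and $t\ge0$.
\end{itemize}
Then $(S(t))_{t\ge0}$ is analytic. In particular, it is not the semigroup of \eqref{transport}.
\end{theorem}

\begin{proof}
Put $\omega:=1+\tau^{-1}\log M$ and $T_k(t):=e^{t(A_k-\omega)}$, so that $\|T_k(t)\|\le Me^{-t}$. By (i), (ii) and \eqref{dual}, the pairs $(B_k^*,A_k^*)$ satisfy \eqref{obs} with exponent $p'$, $c_1=1/M$ and $c_2=M$. By Lemma~\ref{L:red}(i), the semigroups $T_k^*$ have exact $L^{p'}$-output maps with a common constant. They are of jump type, so Proposition~\ref{P:jump} gives an $n$ such that
\[
\|T_k(nh)-T_k((n+1)h)\|\le M^{-2}\qquad\text{for all }k\text{ and all }h>0 .
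\]
By (iii), the semigroup $e^{-\omega t}S(t)$ is exponentially stable and satisfies the hypothesis of Lemma~\ref{L:kato}.
\end{proof}

\begin{remark}
For $p=q=2$ the underlying estimate has a simple matrix form. Let $A$ be a stable Metzler matrix and $B$ a nonnegative matrix whose Gramian $W=\int_0^\infty e^{tA}BB^\top e^{tA^\top}dt$ is invertible. Then $\|(is-A)^{-1}\|\le K/|s|$ for all real $s\ne0$, where $K$ depends only on the condition number of $W$ and not on the dimension. Indeed, a multiple of $\phi\mapsto B^\top e^{\cdot A^\top}\phi$ is an exact $L^2$-output map, with $\kappa^2$ equal to that condition number. Now apply Proposition~\ref{P:jump} and Lemma~\ref{L:kato}.
\end{remark}

Finally, we evaluate \eqref{R} for the upwind scheme on an infinite graded mesh. Let $\ell_1\ge\ell_2\ge\dots>0$ with $\sum_n\ell_n=1$. Let $X$ be the sequence space with $\|f\|^q=\sum_n\ell_n|f_n|^q$, and let
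\[
(Af)_n:=\frac{f_{n-1}-f_n}{\ell_n}-f_n,\qquad f_0:=0,
\]
on its maximal domain. For $\la>-1$ and $a_n:=(1+(\la+1)\ell_n)^{-1}$, solving the recursion gives
\[
(R(\la,A)g)_n=\sum_{m\le n}a_m\cdots a_n\,g_m\ell_m .
\]
Since $(\la+1)\ell_na_n=1-a_n$, the weighted row and column sums of the kernel $a_m\cdots a_n$ telescope and are at most $1/(\la+1)$. By Schur's test and the Hille--Yosida theorem, $A$ generates a positive semigroup satisfying \eqref{contr}. The generator is unbounded, and
\[
\sigma_\mu(n)=\frac{1+\ell_n}{1+(\mu+1)\ell_n}\le\min\Big\{1,\frac2{\mu\ell_n}\Big\}.
\]

\begin{proposition}
Let $1<p\le\infty$. There is a positive $B$ for which $(A,B)$ is exactly $L^p$-controllable if and only if $p=q$ and
\begin{align}\label{lac}
\sup_{0<h\le1}\#\{n:\ h/2<\ell_n\le h\}<\infty .
\end{align}
\end{proposition}

\begin{proof}
By Corollary~\ref{C:class}, we have to show that \eqref{R} and \eqref{lac} are equivalent.

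Assume \eqref{lac}. Summing two geometric series gives $\sum_n\ell_n\sigma_\mu(n)^{q'}\le K/\mu$. With respect to the weights $\ell_n$, the operator $J_\la$ has norm at most $1$ on $\ell^1$, and at most $\la$ from $\ell^1$ to $\ell^\infty$. So it has norm at most $\la^{1/q'}$ from $\ell^1$ to $\ell^q$. H\"older's inequality now gives $\|J_\la\sigma_\mu\|\le(K\la/\mu)^{1/q'}$, which is \eqref{R}.

Conversely, assume \eqref{R} and suppose that $2N$ cells have lengths in $(h/2,h]$. By monotonicity we may take them consecutive, and $Nh\le1$. Let $F$ be the first $N$ of them and $F'$ the remaining ones. Put $\la:=1/(Nh)$ and $\mu:=1/h$. Then $\sigma_\mu\ge\frac12$ on $F$, and
\[
a_m\cdots a_n\ge e^{-2(\la+1)Nh}\ge e^{-4},\qquad m\in F,\ n\in F'.
\]
Hence $J_\la\sigma_\mu\1_F\ge\frac14e^{-4}\1_{F'}$. Since $\|\1_{F'}\|\ge\frac12\|\1_F\|$, we get $\frac18e^{-4}\le\|J_\la\sigma_\mu\|\le KN^{-1/q'}$. This bounds $N$.
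\end{proof}

For $p=q=2$, every such mesh admits a control operator without sign restriction that gives exact controllability \cite{GC}. A positive one exists for $\ell_n=2^{-n}$, but not when $\ell_n$ is proportional to $n^{-r}$ with $r>1$.

\section{Conclusion}

For $1<q<\infty$ and $1<p\le\infty$, we have shown that a positive semigroup on $L^q$ that is exactly $L^p$-controllable through a positive operator is analytic precisely when it is of jump type. On sequence spaces it is therefore always analytic, with constants independent of the dimension. For quasi-contractive semigroups that are analytic or of jump type, the existence of such an operator is decided by the resolvent condition \eqref{R} if $p=q$, and by the boundedness of $A$ otherwise. We have not settled whether the operator $B_0$ remains universal without quasi-contractivity, nor which semigroups with a transport component can be exactly controlled through a positive operator.

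\end{document}
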